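# The Complexity of Solving the Optimality Conditions of the Multiobjective Fractional Continuous-Time Programming Problem with Prescribed Weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jović obtained optimality conditions for the multiobjective fractional continuous-time programming problem and raised the question of a numerical algorithm. We determine how far these conditions can be turned into an algorithm when the weights of the objectives are prescribed. For a fixed number $k\ge3$ of ratios, every deterministic or randomized method needs $\Omega(\varepsilon^{-(k-2)/2})$ evaluations or scalar subproblems to reach gap $\varepsilon$. This holds even for smooth problems with strongly concave numerators and affine denominators. For normalized problems with a closed attainable set, the order is attained with regularized subproblems, and up to a logarithm with Dinkelbach subproblems. For linear data, with $k$ part of the input, we classify all rules that rescale each weight by a positive rational function of its own ratio and denominator. Each rule gives a polynomially solvable, a CLS-complete or a PPAD-complete problem. The unscaled conditions are PPAD-complete.

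**Key words:** *multiobjective fractional continuous-time programming, optimality conditions, lower bounds, fixed points*

**Mathematics Subject Classification:** *90C29, 90C32, 90C46, 90C60*

## 1 Introduction

A common way to select an efficient solution of a multiobjective problem is to choose positive weights and solve the corresponding optimality conditions. For concave objectives this takes one scalar maximization. Objectives such as productivity or return per unit cost are ratios, and for them the cost of the same procedure is less clear.

Multiobjective fractional continuous-time problems were studied under convexity assumptions by Zalmai [22]. For the finite-dimensional parametric theory, see [2]. In [15], Jović treated a single ratio. In [16], he derived necessary conditions for $k$ ratios $w_j=F_j/G_j$ of integral functionals without convexity, and proved that they are sufficient under generalized concavity. These conditions express stationarity, subject to the constraints, of
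$$\sum_j\lambda_j(F_j-\hat w_jG_j),$$
where $\hat w$ is the ratio vector of the unknown solution. That paper closes with the problem of finding a numerical algorithm.

For one ratio, such conditions are solved by Dinkelbach's method [7], which Wen and Wu [20] extended to linear continuous-time problems. For several linear ratios in finite dimensions, a procedure for approximating the Pareto front is given in [19]. Yen and Phuong [21] observed that a rescaled form of the conditions is a monotone affine variational inequality. Global optimization of a sum of ratios is NP-hard (see [12]), but this does not decide the complexity of the conditions in [16], whose solutions need not maximize such a sum. We know of no earlier lower bound for solving them.

Here we prove the following results. The normalization (A), the gap and the queries are defined in Sect. 2.

1. For fixed $k\ge3$ and fixed positive weights, reaching gap $\varepsilon$ under (A) takes $\Theta(\varepsilon^{-(k-2)/2})$ queries in the worst case (Theorems 3.2 and 4.2). If only Dinkelbach subproblems are allowed, the two bounds differ by a factor $\log(1/\varepsilon)$.
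2. If each prescribed weight is multiplied by the corresponding denominator, $O(\log(1/\varepsilon))$ Dinkelbach subproblems suffice under (A) for fixed $k$ (Theorem 4.3).
3. For linear step data and variable $k$, Theorem 4.4 gives the complexity of every positive rational rescaling $\lambda_j\varphi(w_j,G_j)$. The problem is polynomial for $\varphi=G\psi(w)$ with $\psi$ nonincreasing, CLS-complete for $\varphi=\psi(w)/G$, and PPAD-complete otherwise.

The lower bounds concern prescribed weights. They do not say that finding some efficient solution is hard.

Our query lower bound is a reduction from Brouwer's problem, whose complexity was found in [14, 3, 4]. Realizing an arbitrary vector field by a well-behaved optimization problem is in the spirit of the Sonnenschein–Mantel–Debreu theorem [6]. The upper bound combines bisection by degree, as in [3], with a grid of mesh $\sqrt\varepsilon$, as in Dudley's approximation of convex bodies [8]. Theorem 4.3 applies a technique of [5] to the monotonicity found in [21].

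Sect. 2 contains the definitions and the quoted results. The lower bounds are proved in Sect. 3 and the upper bounds in Sect. 4.

## 2 Preliminaries and Statement of Problem

Let $\Delta$ be a compact interval and put
$$F_j(v)=\int_\Delta f_j(\tau,v(\tau))\,d\tau,\qquad G_j(v)=\int_\Delta g_j(\tau,v(\tau))\,d\tau,\qquad w_j=F_j/G_j .$$
We consider
$$\max\ (w_1(v),\dots,w_k(v)),\qquad v\in\Phi=\{v\in L_\infty(\Delta;\mathbb R^n):h(\tau,v(\tau))\ge0\ \text{a.e.}\}.\tag{MFCTP}$$
Write $e=(1,\dots,1)$, $\Lambda=\{\lambda\ge0:e\cdot\lambda=1\}$ and $\Lambda^+=\{\lambda\in\Lambda:\lambda>0\}$. The coordinate vectors are $e^i$. The product $a\circ b$ and the quotient $a/b$ of vectors are componentwise. We use the following assumption.

**(A)** The data are measurable in $\tau$ and continuous in $v$, the set $\Phi$ is nonempty, and the integrals exist on $\Phi$. For a known $\kappa\ge2$ we have $0\le F_j\le G_j$ and $1\le G_j\le\kappa$ on $\Phi$. The attainable set $\mathcal C=\{(F(v),G(v)):v\in\Phi\}$ is closed.

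By Lyapunov's convexity theorem, any convex combination of points $(F(v^i),G(v^i))$ is attained by a function equal to $v^i$ on the $i$-th set of a measurable partition of $\Delta$. We call this function a *mixture* of the $v^i$. Thus $\mathcal C$ is compact and convex.

For differentiable data, the conditions of [16, (3.9), (3.16)] are
$$\sum_j\lambda_j\big(\nabla f_j(\tau,v(\tau))-w_j(v)\nabla g_j(\tau,v(\tau))\big)+\sum_iu_i(\tau)\nabla h_i(\tau,v(\tau))=0,\tag{2.1}$$
$$u(\tau)\ge0,\qquad u(\tau)\cdot h(\tau,v(\tau))=0\qquad\text{a.e. in }\Delta.\tag{2.2}$$

**Definition 2.1.** A *weight rule* is a positive function $\varphi$ on $[0,1]\times[1,\kappa]$. For prescribed $\lambda\in\Lambda^+$, the *gap* of $v\in\Phi$ is
$$\Gamma_\varphi(v)=\max_{v'\in\Phi}\sum_j\lambda_j\,\varphi(w_j(v),G_j(v))\,\big(F_j(v')-w_j(v)G_j(v')\big)\ \ge0 .$$
We call $v$ an *$\varepsilon$-solution* if $\Gamma_\varphi(v)\le\varepsilon$. Unless another rule is named, $\varphi\equiv1$, and we write $\Gamma$.

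**Remark 2.2.** If $\Gamma(v)=0$, then $v$ is efficient and solves the scalar problem whose multiplier rule is (2.1)–(2.2). Conversely, suppose that the feasible values lie in a convex set of diameter $D_0$, on which $f,h$ are concave and $g$ is convex in the second argument. Let $u\ge0$, and let $\varrho(\tau)$ be the left side of (2.1). Concavity of the Lagrangian gives
$$\Gamma(v)\le\int_\Delta\big(D_0|\varrho(\tau)|+u(\tau)\cdot h(\tau,v(\tau))\big)\,d\tau .$$
Our lower bounds therefore also apply to making the residuals of (2.1)–(2.2) small.

With $(F,G)\in\mathcal C$ we associate
$$p=\frac{\lambda\circ G}{\lambda\cdot G},\qquad q=\frac{\lambda\circ F}{\lambda\cdot G},\qquad J_\theta(p,q)=e\cdot q-\theta\cdot p-\tfrac12|p|^2 .\tag{2.3}$$

**Definition 2.3.** A *method* knows $k,\lambda,\kappa,\varepsilon$ and makes adaptive queries of three kinds.

- (Q1) The values and derivatives of $f,g,h$ at a chosen point.
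- (Q2) A maximizer over $\Phi$ of $\sum_j\mu_j(F_j-r_jG_j)$, for chosen $\mu\in\Lambda$ and $r\in\mathbb R^k$ (a *Dinkelbach subproblem*).
- (Q3) A maximizer over $\Phi$ of $J_\theta$, for chosen $\theta\in\mathbb R^k$ (a *regularized subproblem*).

Maximizers are returned together with their values $(F,G)$. The output is a feasible function, which may be specified as a mixture of returned maximizers. Only the queries are counted.

We also consider explicitly given data. Fix a rational function $\varphi$ with rational coefficients that is positive, and has nonvanishing denominator, on $[0,1]\times[1,2]$.

**Definition 2.4.** An instance of $\mathrm{LIN}(\varphi)$ has $\Delta=[0,N]$, $n=1$ and the constraints $-1\le v(\tau)\le1$. The functions $f_j,g_j$ are affine in $v$, with rational coefficients constant on each $[i-1,i)$, and (A) holds with $\kappa=2$. These coefficients, $\lambda\in\Lambda^+$ and $\varepsilon\in(0,1]$ are given in binary. The task is to find an $\varepsilon$-solution for the rule $\varphi$.

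Here $F_j,G_j$ are affine functions of $x\in[-1,1]^N$, where $x_i=\int_{i-1}^iv$, and all rational affine functions satisfying the bounds in (A) occur. We identify $x$ with a step function. Then
$$\Gamma_\varphi(x)=\max_{x'\in[-1,1]^N}T(x)\cdot(x'-x),\qquad T=\sum_j\lambda_j\varphi(w_j,G_j)(\nabla F_j-w_j\nabla G_j).\tag{2.4}$$

A *Brouwer function* is a map $B:\{1,\dots,N\}^d\to\{0,\pm e^1,\dots,\pm e^d\}$ with two properties: $i+B(i)$ always lies in the grid, and $B$ does not take opposite nonzero values at points with $\|i-i'\|_\infty\le1$. Every such map has a zero.

**Theorem 2.5** ([3]; for randomized algorithms, [4]). *For fixed $d\ge2$, an algorithm that finds a zero of every Brouwer function with probability at least $1/2$ needs $\Omega(N^{d-1})$ values of $B$ in the worst case.*

Let $\mathrm{AVI}(M,\ell,\varepsilon)$ be the problem of finding $x\in[-1,1]^N$ with $(Mx+\ell)\cdot(x'-x)\le\varepsilon$ for all $x'\in[-1,1]^N$.

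**Theorem 2.6.** *Let the entries of $M$ and $\ell$ lie in $[-1,1]$.*

*(a)* [18] *AVI is PPAD-hard for some constant $\varepsilon>0$.*

*(b)* [11] *AVI is CLS-hard for symmetric $M$, with $\varepsilon$ given in binary.*

Part (a) restates the hardness of approximate equilibria of two-action polymatrix games of degree three, since the AVI gap is the sum of the players' regrets. Part (b) restates the hardness of approximate Karush–Kuhn–Tucker points of quadratic programs on a box. Indeed, given a point of gap $\varepsilon^2$, move each coordinate with $|(Mx+\ell)_i|>\varepsilon$ to the endpoint indicated by the sign. Each coordinate moves by at most $\varepsilon$, so the result is an $(N+1)\varepsilon$-KKT point.

We also use the identity $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ from [10].

## 3 Lower Bounds

We start from a problem in which a whole $(k-1)$-dimensional family of solutions has the same weights. A small perturbation then leaves solutions only near the zeros of a Brouwer function. Constants in the next lemma depend only on $k$ and $\lambda$.

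**Lemma 3.1.** *Let $k\ge3$, $d=k-1$ and $\lambda\in\Lambda^+$. For large $N$, each Brouwer function $B$ on $\{1,\dots,N\}^d$ determines a problem $P_B$ with $\Delta=[0,1]$, $n=2d$ and $C^\infty$ data independent of $\tau$, such that the following hold.*

*(i) Assumption (A) holds with $\kappa=2$. The map $h$ is concave and satisfies Slater's condition, $g$ is affine, and each $f_j$ is strongly concave on the compact set $V=\{h\ge0\}$. The set $V$, the modulus of concavity and bounds for two derivatives on $V$ do not depend on $N$ or $B$.*

*(ii) Every query can be answered from $O(1)$ values of $B$.*

*(iii) There is $c>0$ such that any $\varepsilon$-solution with $\varepsilon\le cN^{-2}$ yields a zero of $B$ after $O(1)$ further values.*

*Proof.* In this proof $\mathbb R^k$ carries the inner product $\langle a,b\rangle=\sum_j\lambda_ja_jb_j$ and its norm, so $|e|=1$. Let $H=e^\perp$, identified with $\mathbb R^d$ by an orthonormal basis, and let $P$ be the orthogonal projection onto $H$. The variable is $v=(x,y)\in H\times H$. Put
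$$g(x)=\tfrac32e-x,\qquad \omega(x)=x+\big(\tfrac12+\tfrac13|x|^2\big)e,\qquad Y(x)=P(\omega(x)\circ g(x)).$$
Since $\langle\omega\circ g,e\rangle=\langle\omega,g\rangle=\frac34-\frac12|x|^2$, we have
$$\omega\circ g=Y+\big(\tfrac34-\tfrac12|x|^2\big)e,\qquad Y(0)=0.\tag{3.1}$$

Write $\zeta=y-Y(x)$ and $\Psi_0=\frac34-\frac12|x|^2-\frac12|\zeta|^2$. The Hessian of $\Psi_0$ at the origin is negative definite. Choose $\rho\in(0,1)$ so that, for $|x|,|y|\le\rho$, this Hessian is uniformly negative definite, $1\le g_j\le2$, and $\frac12\le y_j+\Psi_0\le\frac78$. Choose a cube $K=[-\sigma,\sigma]^d$ on which $|x|\le\rho$ and $|Y|\le\rho/2$. Let
$$V=K\times\{|y|\le\rho\},$$
described by $2d$ affine constraints and $\rho^2-|y|^2\ge0$.

Place the grid of $B$ uniformly on $K$, with nodes $x^i$ and mesh $\delta=2\sigma/(N-1)\le\rho/2$. Take a smooth $\pi\ge0$ supported in $[-\frac23,\frac23]$ with $\sum_{i\in\mathbb Z}\pi(t-i)=1$. For a constant $a\in(0,\frac13]$, define
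$$Z(x)=a\delta\sum_iB(i)\prod_{l=1}^d\pi\Big(\frac{x_l-x^i_l}{\delta}\Big)\in H,\qquad E=g\circ\big(Z-\tfrac23\langle g,Z\rangle e\big),$$
where the first formula uses the orthonormal coordinates of $H$. Since $\langle g,e\rangle=\frac32$, we have $E\in H$ and $P(E/g)=Z$.

Within distance $\delta/3$ of a facet of $K$, only nodes on that facet contribute to $Z$, and their vectors do not point outwards. Hence
$$x+Z(x)\in K\quad\text{for all }x\in K.\tag{3.2}$$
Opposite vectors never contribute at the same point. If none of the contributing vectors is zero, then $\|Z(x)\|_1=a\delta$. Thus, for $x\in K$,
$$|Z(x)|\ge a\delta/\sqrt d\quad\text{unless }B(i)=0\text{ for some }i\text{ with }\|x-x^i\|_\infty\le\delta.\tag{3.3}$$

Let $\chi:H\to[0,1]$ be smooth, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Define
$$D=\tfrac12\big(1-\chi(\zeta/\delta)\big)|\zeta|^2+\tfrac12\chi(\zeta/\delta)\,|\zeta-E(x)|^2,$$
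$$\Psi=\tfrac34-\tfrac12|x|^2-D,\qquad f=y+\Psi e .$$
This defines $P_B$.

(i) For $l=0,1,2$, the derivatives of order $l$ of $Z$ and $E$ on $K$ are $O(a\delta^{1-l})$, with constants independent of $a$. The function
$$\Psi-\Psi_0=\chi(\zeta/\delta)\big(\langle\zeta,E\rangle-\tfrac12|E|^2\big)$$
vanishes for $|\zeta|\ge2\delta$. Its derivatives of order $l\le2$ on $V$ are therefore $O(a\delta^{2-l})$. Fix $a$ so small that $|E|\le\delta$, $|\Psi-\Psi_0|\le\frac18$, and $\Psi$ is uniformly strongly concave on $V$. Then $0\le f_j\le1\le g_j\le2$. The set $\mathcal C$ is the convex hull of the compact set $(f,g)(V)$, so it is closed. The origin is a Slater point.

(ii) Near any point, the data depend on at most $2^d$ values of $B$. This settles (Q1).

We have $\lambda\cdot G=\frac32$ and $\lambda\cdot F=\int\Psi$. Hence, up to a positive factor, the objectives in (Q2) and (Q3) both have the form
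$$\int\Psi(v(\tau))\,d\tau+R\Big(\int v(\tau)\,d\tau\Big),$$
where $R$ is concave and does not depend on $B$. By Jensen's inequality, the unique maximizer is the constant $v^*$ that maximizes $\Psi+R$ on $V$.

Let $v^0$ maximize $\Psi_0+R$ on $V$. It is known without reading $B$. Strong concavity gives, for a constant $c_0>0$,
$$c_0|v^*-v^0|^2\le(\Psi_0+R)(v^0)-(\Psi_0+R)(v^*)\le2\max_V|\Psi-\Psi_0|=O(\delta^2).$$
So $v^*$ is found by maximizing over the part of $V$ in a ball of radius $O(\delta)$ about $v^0$. There the data depend on $O(1)$ values of $B$.

(iii) Let $v=(x(\cdot),y(\cdot))$ be an $\varepsilon$-solution. Put $w=w(v)$ and $\xi=Pw$, and let $x^*$ be the point of $K$ nearest to $\xi$. On $V$,
$$\sum_j\lambda_j(f_j-w_jg_j)=\Psi-\langle w,g\rangle=\text{const}-\tfrac12|x-\xi|^2-D .$$
The integral of this function along $v$ is zero. Its maximum is attained at $(x^*,Y(x^*)+E(x^*))\in V$, where $D=0$. Therefore
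$$\varepsilon\ge\Gamma(v)=\int\big(\tfrac12|x-\xi|^2-\tfrac12|x^*-\xi|^2+D\big)d\tau\ge\int\big(\tfrac12|x-x^*|^2+D\big)d\tau.\tag{3.4}$$

If $|\zeta|\ge\delta$, then $|\zeta-E|\le2|\zeta|$. It follows that $D\ge\frac18|\zeta-E|^2$ on $V$. By (3.1), $f=\omega\circ g+\zeta-De$. The maps $\omega,g,E$ are uniformly Lipschitz on $K$, so (3.4) and the Cauchy–Schwarz inequality give
$$F(v)=\omega(x^*)\circ g(x^*)+E(x^*)+O(\sqrt\varepsilon),\qquad G(v)=g(x^*)+O(\sqrt\varepsilon).$$
Dividing and applying $P$, we obtain
$$\xi=x^*+Z(x^*)+O(\sqrt\varepsilon).$$
Project both sides onto $K$. By (3.2), this gives $|Z(x^*)|=O(\sqrt\varepsilon)$.

If $c$ is small enough, (3.3) places a zero of $B$ within sup-distance $\delta$ of $x^*$. By (3.4), the known point $\bar x=\int x(\tau)\,d\tau$ satisfies $|\bar x-x^*|\le\sqrt{2\varepsilon}\le\delta$. It remains to read the at most $5^d$ nodes within sup-distance $2\delta$ of $\bar x$. □

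**Theorem 3.2.** *Let $k\ge3$ and $\lambda\in\Lambda^+$. Suppose that a method finds an $\varepsilon$-solution with probability at least $1/2$ for every problem with the properties in Lemma 3.1(i). For small $\varepsilon$, it needs at least $c(k,\lambda)\,\varepsilon^{-(k-2)/2}$ queries in the worst case, where $c(k,\lambda)>0$.*

*Proof.* Take $N=\lfloor\sqrt{c/\varepsilon}\rfloor$, with $c$ from Lemma 3.1. By that lemma, a method with $Q$ queries finds a zero of any Brouwer function from $O(Q+1)$ values. Apply Theorem 2.5 with $d=k-1$. □

**Example 3.3.** The natural extension of Dinkelbach's method solves (Q2) with $\mu=\lambda$ and replaces $r$ by the ratio vector of the maximizer. For $P_B$, the maximizer is $(x,Y(x)+E(x))$, where $x$ is the point of $K$ nearest to $Pr$. Its ratio vector has projection $x+Z(x)$. On this strongly concave problem, the method is therefore exactly the iteration $x\mapsto x+Z(x)$.

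We turn to linear data. Fix a rational interior point $(w_0,G_0)$ of $[0,1]\times[1,2]$. At this point put
$$\varphi_0=\varphi,\qquad\gamma=G_0\,\partial_G\varphi/\varphi,\qquad\nu=\partial_w\varphi/\varphi .$$

**Lemma 3.4.** *Let $\varepsilon\in(0,1]$, and let $\ell$ and $a^l,b^l$ $(1\le l\le s)$ be rational vectors of $1$-norm at most $L$, where $L\ge1$. Put*
$$M=\sum_{l=1}^s\big(\nu\,a^l(a^l)^T+\gamma\,a^l(b^l)^T-b^l(a^l)^T\big).\tag{3.5}$$
*Then $\mathrm{AVI}(M,\ell,\varepsilon)$ reduces in polynomial time to $\mathrm{LIN}(\varphi)$ with $k=2s+1$ equal weights. The reciprocal of the new tolerance is polynomial in $s$, $L$ and $1/\varepsilon$.*

*Proof.* For a pair $(a,b)$ and a small rational $\eta>0$, define a ratio by
$$G=G_0(1+\eta\,b\cdot x),\qquad F=w_0G+G_0\eta\,a\cdot x .$$
If $\eta L$ is below a suitable constant, the bounds in (A) hold, and
$$w=w_0+\eta\,a\cdot x+O(\eta^2L^2),\qquad \varphi(w,G)=\varphi_0\big(1+\nu\eta\,a\cdot x+\gamma\eta\,b\cdot x+O(\eta^2L^2)\big).$$
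Also $\nabla F-w\nabla G=G_0\eta\,(a-(w-w_0)b)$. With errors measured in the $1$-norm, it follows that
$$\varphi(w,G)(\nabla F-w\nabla G)=\varphi_0G_0\big[\eta a+\eta^2(\nu aa^T+\gamma ab^T-ba^T)x+O(\eta^3L^3)\big].$$

Use the ratios belonging to all pairs $(a^l,b^l)$ and $(-a^l,-b^l)$, and one more belonging to $(2\eta\ell,0)$. The terms of order $\eta$ cancel, and (2.4) becomes
$$T(x)=\frac{2\varphi_0G_0\eta^2}{k}\big[Mx+\ell+O(k\eta L^3)\big].$$
Choose $\eta$ of order $\varepsilon/(kL^3)$ so that the error in brackets is at most $\varepsilon/4$. A point with $\Gamma_\varphi\le\varphi_0G_0\eta^2\varepsilon/k$ then solves $\mathrm{AVI}(M,\ell,\varepsilon)$. □

**Theorem 3.5.** *Let $\varphi$ be a rational rule as in Definition 2.4.*

*(a) If $\varphi=\psi(w)/G$, then $\mathrm{LIN}(\varphi)$ is CLS-hard.*

*(b) Suppose that $\varphi$ is neither of that form nor of the form $G\psi(w)$ with $\psi$ nonincreasing on $[0,1]$. Then $\mathrm{LIN}(\varphi)$ is PPAD-hard, even for equal weights and polynomially bounded $1/\varepsilon$.*

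*Proof.* For a matrix $S$ and $\alpha>0$, the pairs $(\alpha e^l,Se^l/\alpha)$ give in (3.5) the matrix
$$\nu\alpha^2I+\gamma S^T-S.\tag{3.6}$$
Let $(M,\ell,\varepsilon)$ be an instance from Theorem 2.6. We distinguish three cases according to the continuous function $G\,\partial_G\varphi/\varphi$.

*Case 1: it is identically $-1$.* This means that $\varphi=\psi(w)/G$. For symmetric $M$, take $\alpha=1$ and $S=(\nu I-M)/2$. Then (3.6) equals $M$, and (a) follows from Lemma 3.4 and Theorem 2.6(b).

*Case 2: it is neither identically $1$ nor identically $-1$.* By connectedness and continuity, we can choose $(w_0,G_0)$ with $\gamma^2\ne1$. Take $\alpha=1$ and
$$S=\frac{(M-\nu I)+\gamma(M-\nu I)^T}{\gamma^2-1}.$$
Then (3.6) equals $M$ for every $M$. Apply Lemma 3.4 and Theorem 2.6(a).

*Case 3: it is identically $1$.* Then $\varphi=G\psi(w)$. Under the hypothesis of (b), we can choose $(w_0,G_0)$ with $\nu>0$. Now (3.5) always has a positive semidefinite symmetric part, so we produce the negative part of $M$ from the constraints.

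Put $M_\pm=(I\pm M)/2$. Then
$$M=M_+M_+^T+\tfrac12(M-M^T)-M_-M_-^T .$$
The columns $u^l$ of $M_-$ have $1$-norm at most $N$. For a positive integer $n_0$, introduce variables $y_{l,i}\in[-1,1]$, where $1\le l\le N$ and $|i|\le Nn_0$. Consider the affine field
$$\tilde T_x=\big(M_+M_+^T+\tfrac12(M-M^T)\big)x+\ell-\frac1{2n_0}\sum_{l,i}y_{l,i}u^l,\qquad \tilde T_{l,i}=\frac{u^l\cdot x-i/n_0}{2n_0}.$$

Let $(x,y)$ have gap at most $n_0^{-2}$ for $\tilde T$. The gap is a sum of nonnegative contributions of the coordinates, and $y_{l,i}$ contributes $|\tilde T_{l,i}|\,|y_{l,i}-\operatorname{sgn}\tilde T_{l,i}|$. For each $l$, all but at most two indices $i$ satisfy $|\tilde T_{l,i}|\ge1/(2n_0^2)$. Hence
$$\sum_iy_{l,i}=\sum_i\operatorname{sgn}(u^l\cdot x-i/n_0)+O(1)=2n_0\,u^l\cdot x+O(1).$$
Thus $\|\tilde T_x-Mx-\ell\|_1=O(N^2/n_0)$. For a suitable $n_0=O(N^2/\varepsilon)$, the point $x$ solves the original instance.

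The matrix of $\tilde T$ is $AA^T+\Sigma$, where $A$ is $M_+$ padded with zero rows and $\Sigma$ is skew-symmetric. Use the pairs $(a,0)$ for the columns $a$ of $A$, together with the pairs in (3.6) for $S=-\nu\Sigma/2$. They give the matrix $\nu(AA^T+\Sigma+\alpha^2I)$. For a suitable inverse polynomial $\alpha$, the term $\alpha^2I$ changes the gap of $\tilde T$ by at most $n_0^{-2}/2$. Apply Lemma 3.4 to this matrix, with constant vector $\nu\tilde T(0)$ and tolerance $\min\{1,\nu\}\,n_0^{-2}/2$. Theorem 2.6(a) completes the proof. □

## 4 Upper Bounds

We first state the standard centre-of-gravity argument in the form needed below.

**Lemma 4.1.** *Let $Y\subset\mathbb R^s$ be a convex body. Suppose that a call at $y\in Y$ returns a vector of norm at most $L$. With $O(s\log(2+L\operatorname{diam}Y/\eta))$ calls one can find points $y^i$, with answers $a^i$, such that every $y\in Y$ satisfies $a^i\cdot(y-y^i)\ge-\eta$ for some $i$.*

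*Proof.* Start from $Y$. Call at the centroid $y^i$ of the current body and keep the part where $a^i\cdot(y-y^i)\le0$. If $a^i=0$, we are done. Otherwise the volume is multiplied by at most $2/3$ [13].

Put $t=\min\{1,\eta/(L\operatorname{diam}Y)\}$. After the stated number of calls, the volume is less than $t^s\operatorname{vol}Y$. For any $y\in Y$, some point of $y+t(Y-y)$ has then been removed, say at step $i$. This $i$ has the required property. □

**Theorem 4.2.** *Assume (A), and let $k\ge3$, $\lambda\in\Lambda^+$ and $0<\varepsilon\le\frac12$. An $\varepsilon$-solution can be found deterministically with $O(\varepsilon^{-(k-2)/2})$ queries (Q3). It can also be found with $O(\varepsilon^{-(k-2)/2}\log(1/\varepsilon))$ queries (Q2). The constants depend only on $k,\lambda,\kappa$.*

*Proof.* Let $\mathcal D$ be the set of pairs $(p,q)$ from (2.3). It is compact and convex: a combination of pairs with weights $s_i$ comes from a mixture with weights proportional to $s_i/(\lambda\cdot G^i)$. On $\mathcal D$ we have $p\in\Lambda$, $p_j\ge\lambda_j/\kappa$ and $w=q/p$. Define
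$$U(r)=\max_{\mathcal D}\,(e\cdot q-r\cdot p).$$
This function is convex and $1$-Lipschitz in the sup-norm. Moreover,
$$U(r+te)=U(r)-t,\qquad\Gamma(v)\le\kappa\,U(w(v)).\tag{4.1}$$

*Step 1: regularized solutions.* Let $\delta\in(0,1)$ and $\theta\in H_0=\{\theta:e\cdot\theta=0\}$. Let $(p,q)\in\mathcal D$ maximize $J_\theta$ up to an error $\delta^4$. Put
$$t=e\cdot q-(\theta+p)\cdot p,\qquad r=\theta+p+te,\qquad X(\theta)=q-r\circ p .$$
Then $e\cdot q=r\cdot p$, so $X(\theta)\in H_0$ and $U(r)\ge0$. Move from $(p,q)$ the fraction $\delta^2$ of the way towards any $(p',q')\in\mathcal D$. Since $|p'-p|^2\le2$, near-optimality gives $\delta^2(e\cdot q'-r\cdot p')-\delta^4\le\delta^4$. Therefore
$$0\le U(r)\le2\delta^2.\tag{4.2}$$

Now let $p',q',t',r'$ be obtained in the same way from $\theta'$, where $|\theta-\theta'|=O(\delta)$. Compare each of the two near-maximizers with their midpoint and add the inequalities. This gives
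$$\tfrac14|p-p'|^2\le2\delta^4-\tfrac12(\theta-\theta')\cdot(p-p'),$$
so $|p-p'|=O(\delta)$. By (4.1) and (4.2), $t=U(\theta+p)+O(\delta^2)$, and likewise for $t'$. Hence
$$|p-p'|+|r-r'|=O(\delta).\tag{4.3}$$

*Step 2: a zero of the interpolated field.* Since $e\cdot X=0$,
$$X(\theta)\cdot\theta=\sum_jp_j(w_j-r_j)(r_j-p_j).$$
Here $w_j,p_j\in[0,1]$, $p_j\ge\lambda_j/\kappa$ and $|r|\ge|\theta|-1$. Consequently, there is a constant $R$ such that $X(\theta)\cdot\theta\le-1$ whenever $|\theta|\ge R$.

Identify $H_0$ isometrically with $\mathbb R^d$, $d=k-1$. On $Q=[-R,R]^d$ take the grid of mesh $\delta=2R/2^l$ and its standard triangulation. Let $\tilde X$ be the piecewise affine interpolation of $X$, whose node values are computed only when needed. Since $X=O(1)$ on $Q$, we have $\tilde X(\theta)\cdot\theta\le-1+O(\delta)<0$ on $\partial Q$ for small $\delta$. Thus $\tilde X$ has nonzero Brouwer degree on $Q$.

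Divide the current cube into $2^d$ equal cubes and compute $X$ at all nodes on their boundaries. If $\tilde X$ vanishes on one of these boundaries, stop. Otherwise the computed values determine the degrees of the smaller cubes. By additivity one degree is nonzero, and we continue with that cube. A single grid cell of nonzero degree contains a zero, and all its node values are known. We therefore find a zero of $\tilde X$ using
$$\sum_{i=0}^lO(2^{i(d-1)})=O(\delta^{-(k-2)})$$
nodes.

*Step 3: the output.* We have found vertices $\theta^i$ of one simplex and convex weights $s_i$ with $\sum_is_iX(\theta^i)=0$. Let $\bar p,\bar q,\bar r$ be the corresponding averages, and let $v$ be a mixture realizing $(\bar p,\bar q)$. Then $\bar q=\sum_is_i\,r^i\circ p^i$, and (4.3) gives
$$\bar q-\bar r\circ\bar p=\sum_is_i\,(r^i-\bar r)\circ(p^i-\bar p)=O(\delta^2).$$
Hence $w(v)=\bar r+O(\delta^2)$. By (4.1), (4.2) and convexity of $U$, we obtain $\Gamma(v)=O(\delta^2)$. Taking $\delta$ of order $\sqrt\varepsilon$ proves the first assertion.

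*Step 4: replacing (Q3) by (Q2).* It suffices to maximize $J_\theta$, for $\theta\in Q$, up to an error $2\eta=\delta^4$ with $O(\log(1/\eta))$ queries (Q2). We apply Lemma 4.1 to
$$Y=\{(x,t):x\in[0,1]^k,\ |t|\le2+|\theta|\}.$$
At $(x^i,t^i)$, ask (Q2) with $\mu=\lambda$ and $r^i=\theta+x^i+t^ie$. Let $(p^i,q^i)$ correspond to the answer.

If $e\cdot q^i>r^i\cdot p^i$, return the vector $-(p^i,1)$. Otherwise return $(x^i,1)$. In the second case $e\cdot q\le r^i\cdot p$ on all of $\mathcal D$, whence
$$\max_{\mathcal D}J_\theta\le t^i+\max_p\big(x^i\cdot p-\tfrac12|p|^2\big)\le t^i+\tfrac12|x^i|^2.\tag{4.4}$$

Let $(p^*,q^*)$ maximize $J_\theta$ over the convex hull of all the answers. Define $t^*$ and $r^*$ as in Step 1. First-order optimality gives $e\cdot q^i\le r^*\cdot p^i$ for every $i$.

Take the index $i$ supplied by Lemma 4.1 for the point $(p^*,t^*+\eta)\in Y$. If the first case had occurred at this index, the lemma would give $r^i\cdot p^i\ge r^*\cdot p^i\ge e\cdot q^i$, a contradiction. So the second case occurred. By convexity of $t+\frac12|x|^2$ and (4.4),
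$$J_\theta(p^*,q^*)=t^*+\tfrac12|p^*|^2\ge t^i+\tfrac12|x^i|^2-2\eta\ge\max_{\mathcal D}J_\theta-2\eta .\qquad\square$$

For $k=2$, the same proof uses $O(\log(1/\varepsilon))$ nodes. Polynomial growth in $1/\varepsilon$ thus begins at exactly three ratios. A change of the weight rule removes it.

**Theorem 4.3.** *Assume (A), and let $\lambda\in\Lambda^+$ and $0<\varepsilon\le\frac12$. For the rule $\varphi=G$, an $\varepsilon$-solution can be found with $O(k\log(k\kappa/\varepsilon))$ queries (Q2).*

*Proof.* For $z=(F,G)$ and $z'=(F',G')$, define the skew-symmetric form
$$A(z',z)=\sum_j\lambda_j(F_j'G_j-F_jG_j').$$
The gap at $z\in\mathcal C$ is $\max_{z'\in\mathcal C}A(z',z)$. Let $Y\supset\mathcal C$ be the polytope given by the bounds in (A).

At $y^i=(F,G)\in Y$, one query (Q2), with $\mu$ proportional to $\lambda\circ G$ and $r=F/G$, gives a maximizer $z^i$ of $A(\cdot,y^i)$ on $\mathcal C$. Return the gradient of $A(z^i-y^i,\cdot)$, whose norm is at most $2\kappa$. By Lemma 4.1, every $y\in Y$ has an index $i$ with
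$$A(z^i,y)+A(y,y^i)-A(z^i,y^i)\ge-\varepsilon .$$

The known polytope $Y'=\{y\in Y:A(y,y^i)\le A(z^i,y^i)\text{ for all }i\}$ contains $\mathcal C$, and $\max_iA(z^i,y)\ge-\varepsilon$ on it. The minimax theorem gives a convex combination $\bar z$ of the $z^i$ with $A(y,\bar z)\le\varepsilon$ for all $y\in Y'$. Output the corresponding mixture. □

We now complete the classification for linear data.

**Theorem 4.4.** *Let $\varphi$ be a rational rule as in Definition 2.4.*

*(i) If $\varphi=G\psi(w)$ with $\psi$ nonincreasing on $[0,1]$, then $\mathrm{LIN}(\varphi)$ is solvable in polynomial time.*

*(ii) If $\varphi=\psi(w)/G$, it is CLS-complete. It is solvable in time polynomial in the input length and $1/\varepsilon$.*

*(iii) In all other cases it is PPAD-complete, even for equal weights and polynomially bounded $1/\varepsilon$.*

*Proof.* Hardness is Theorem 3.5. By (A), $\|\nabla F_j\|_1\le1$ and $\|\nabla G_j\|_1\le1$. Thus the map $T$ in (2.4) is bounded and Lipschitz from the sup-norm to the $1$-norm, with constants depending only on $\varphi$. It can be evaluated exactly in polynomial time.

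Let $x^+$ be the projection of $x+T(x)$ onto the cube. The projection inequality gives $\Gamma_\varphi(x)=O(N\|x^+-x\|_\infty)$. Finding an almost fixed point of a polynomially computable Lipschitz self-map of a cube is in PPAD [9]. Hence $\mathrm{LIN}(\varphi)$ is always in PPAD, which proves (iii).

In case (ii), $T$ is the gradient of the bounded function
$$W(x)=\sum_j\lambda_j\int_0^{w_j(x)}\psi(t)\,dt .$$
Since $\psi$ is a fixed rational function without poles on $[0,1]$, we can evaluate $W$ in time polynomial in the input length and the number of digits. If $\Gamma_\varphi(x)>\varepsilon$, move a fraction $c\varepsilon$ of the way towards a maximizing vertex in (2.4). For suitable constants $c,c'>0$, this increases $W$ by at least $c'\varepsilon^2$. Half of the increase survives if points and values are rounded to grids whose mesh is a small multiple of $\varepsilon^2$. The resulting local search stops only at $\varepsilon$-solutions and takes $O(\varepsilon^{-2})$ steps. The problem is therefore in PLS, and hence in CLS.

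In case (i), let primes denote values at $x'$. Then
$$(T(x')-T(x))\cdot(x'-x)=\sum_j\lambda_jG_jG_j'\big(\psi(w_j')-\psi(w_j)\big)(w_j'-w_j)\le0,$$
so $-T$ is monotone. For a bounded, Lipschitz, polynomially computable monotone operator on a cube, a point of gap at most $\varepsilon$ can be computed in time polynomial in the input length and $\log(1/\varepsilon)$. This is the monotone case of the main theorem of [1], and the ellipsoid approach goes back to [17]. □

**Example 4.5.** Consider the three expressions
$$\sum_j\lambda_j(G_j\nabla F_j-F_j\nabla G_j),\qquad\sum_j\lambda_j\nabla\frac{F_j}{G_j},\qquad\sum_j\lambda_j(\nabla F_j-w_j\nabla G_j).$$
They correspond to $\varphi=G$, $\varphi=1/G$ and $\varphi=1$. The last is the one used in [16]. As $\lambda$ ranges over $\Lambda^+$, all three describe the same exact solutions. For prescribed $\lambda$ and linear data, the three problems are respectively polynomial, CLS-complete and PPAD-complete.

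## 5 Conclusion

With prescribed weights, the optimality conditions of [16] contain Brouwer's fixed point problem in dimension $k-1$, even under strong concavity. Under (A), their query complexity for fixed $k\ge3$ is $\Theta(\varepsilon^{-(k-2)/2})$. For linear data and variable $k$, they have no algorithm polynomial in the input length and $1/\varepsilon$ unless every problem in PPAD is polynomially solvable. Multiplying the weights by the denominators removes both obstacles.

Theorems 4.2 and 4.3 count exactly solved subproblems and do not bound the remaining computation. We have not determined whether the logarithm in Theorem 4.2 is needed when only Dinkelbach subproblems are available.
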